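# Selecting a histogram from all partitions of an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded density on the unit interval is to be estimated from a sample of size $n$ by a histogram, with no restriction on the number, widths or positions of the cells. The loss is integrated squared error. For densities bounded away from zero and infinity, a selection rule is constructed whose risk is at most $(\kappa+o(1))\log n$ times the bias-variance bound of the best partition, where $\kappa\approx1.116$ is an explicit constant. No density estimate attains a smaller constant at all such densities. A second rule is asymptotically optimal among all partitions, with probability one, at every density of bounded variation whose derivative does not vanish almost everywhere.

*AMS subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Density estimation, irregular histogram, selection rule, oracle inequality, exact constant.

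## 1. Statement of the main results

Consider independent observations $X_1,X_2,\dots$ from a distribution $P$ on $[0,1)$ with bounded density $p$. Write $P_n$ for the empirical distribution of the first $n$ observations and $\|\cdot\|$ for the $L^2$ norm.

Let $H$ be the set of **all** partitions of $[0,1)$ into finitely many intervals $[x,y)$, called cells. The endpoints of the cells are called breakpoints, and $k_h$ is the number of cells of $h\in H$. On each cell $I$ of $h$ put $p_{nh}=P_n(I)/|I|$ and $p_h=P(I)/|I|$. The histogram $p_{nh}$ has loss $L_{nh}=\|p_{nh}-p\|^2$. Set

$$B_h=\|p_h-p\|^2,\qquad W_h=\sum_{I\in h}\frac{P(I)}{|I|},\qquad J_{nh}=B_h+\frac{W_h}{n},\qquad J_n=\inf_{h\in H}J_{nh}.$$

Then $EL_{nh}=J_{nh}-\|p_h\|^2/n$. Thus $J_n$ is, to within $(\sup p)/n$, the risk of the best partition for $p$.

A selection rule is an $H$-valued function $\hat h$ of $X_1,\dots,X_n$. Following Stone (1985), call it *asymptotically optimal* at $p$ if

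$$L_{n\hat h}\Big/\inf_{h\in H}L_{nh}\to1\quad\text{with probability one.}$$

Stone proved, under a mild condition on $p$, that a cross-validation rule has this property when $H$ is replaced by polynomially many partitions with equal cells. We determine what can be achieved when this restriction is removed.

For $x,y>0$ let $D(x,y)=x\log(x/y)-x+y$, and put

$$\kappa=\sup_{x>0,\ x\ne1}\frac{(1-x)^2}{(1+x)D(x,1)}.$$

The ratio tends to 1 as $x\to0$ and as $x\to1$. It is at most 1 for $x>1$, because there $\log x\ge2(x-1)/(x+1)$, and it exceeds 1 at $x=1/4$. The supremum is therefore attained at a point $a\in(0,1)$. Numerically, $a\approx0.22$ and $\kappa\approx1.116$. By homogeneity,

$$(x-y)^2\le\kappa\,(x+y)\,D(x,y)\qquad\text{for }x,y>0.\tag{1}$$

**THEOREM 1.** *Given $\tau\ge1$ and $\varepsilon>0$, there are a selection rule $\hat h$ and constants $C$ and $n_0$ with the following property. If $n\ge n_0$ and $p\le\tau$, then for every $h\in H$ with $k_h\le n$,*

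$$EL_{n\hat h}\le CB_h+\frac{\kappa W_h+\varepsilon k_h}{n}\,\log\frac n{k_h}+\frac{Ck_h(\log\log n)^2}{n}.$$

The constant $\kappa$ cannot be lowered, even by estimates that are not histograms. Let $\mathcal P_\tau$ be the set of densities with $1/\tau\le p\le\tau$, given the $L^2$ metric.

**THEOREM 2.** *Let $\tau>1/a$, and let $\hat p_n$ be any sequence of density estimates.*

*(i) Let $0<\kappa'<\kappa$, and let $m_n\to\infty$ be integers with $m_n\le n^\gamma$ for some $\gamma<1$. There are partitions $h_n$ with $2m_n+1$ cells, and densities $p_n\in\mathcal P_\tau$ constant on these cells, such that under $p_n$*

$$\Pr\Big(\|\hat p_n-p_n\|^2>\frac{\kappa'W_{h_n}}{n}\log\frac n{k_{h_n}}\Big)\to1.$$

*(ii) For every fixed $p$ in a dense $G_\delta$ subset of $\mathcal P_\tau$,*

$$\limsup_n\Pr\big(\|\hat p_n-p\|^2>\kappa'J_n\log n\big)=1\qquad\text{for all }\kappa'<\kappa.$$

**COROLLARY.** *For $\tau>1/a$,*

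$$\lim_n\ \frac1{\log n}\ \inf_{\hat p_n}\ \sup_{p\in\mathcal P_\tau}\frac{E\|\hat p_n-p\|^2}{J_n}=\kappa,$$

*where the infimum is over all estimates. The limit is attained by a histogram selection rule that does not depend on $\tau$.*

Since $E\inf_hL_{nh}\le J_n$, Theorem 2(ii) also shows that no rule is asymptotically optimal at every bounded density. Under the following condition, however, the factor $\kappa\log n$ can be replaced by 1.

**CONDITION 1.** *The density $p$ has bounded variation, and its derivative is nonzero on a set of positive measure.*

The condition allows zeros, jumps and a singular component.

**THEOREM 3.** *There is a selection rule that is asymptotically optimal at every density satisfying Condition 1.*

The rules in Theorems 1 and 3 are different, and neither is claimed to be fast to compute.

For cross-validation and for early work on unequal cells, see Rudemo (1982), Kogure (1987) and Kanazawa (1992). Lerasle (2012) and Arlot and Lerasle (2016) obtain leading constant one for collections of restricted size. For all partitions on a fine grid, penalization gives bounds with a logarithmic factor; see Barron, Birgé and Massart (1999), Massart (2007), and Rozenholc, Mildenberger and Gather (2010). So the logarithmic order in Theorem 1 is familiar. To my knowledge, neither the exact factor nor a rule that is asymptotically optimal relative to all of $H$ has been found before.

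The Corollary is a counterpart, for histograms with free breakpoints, of the factor $2\log n$ of Donoho and Johnstone (1994) for coordinate projections. Sharp thresholds for the related detection problems are given by Rivera and Walther (2013) and Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023). Inequalities of the form (1) are studied by Topsøe (2000).

## 2. Motivation for $\kappa$, and the rule of Theorem 1

Suppose that a density of height 1 drops to height $x$ on a short interval of length $w$ in an unknown position. The dip cannot be located if $nwD(x,1)<\log n$, and missing it costs $w(1-x)^2$. Someone who knows its position needs two more cells, of heights $x$ and 1, at a cost of $(1+x)/n$. The largest ratio of the two costs is $\kappa\log n$.

This suggests that a rule can afford only one search over all positions for every two cells. Ours therefore tests neighboring cells jointly. Once one breakpoint is specified, the two adjacent cells, and a bounded number of short cells, can be described accurately enough in $O(\log\log n)$ bits. The tests produce a list of possible breakpoints, and a small held-out sample chooses among them.

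Fitting the fewest steps compatible with a family of local tests is an idea taken from Davies and Kovac (2004) and Li, Munk, Sieling and Walther (2020). The final choice is a standard penalized hold-out.

**Conventions.** In this section and the next, replace $X_i$ by $nX_i$ and $p(x)$ by $p(x/n)$. The domain becomes $[0,n)$, and the expected count in $I$ is $\int_Ip$. Heights are unchanged, and squared distances are multiplied by $n$.

Fix $\delta\in(0,1/4)$, to be chosen in terms of $\tau$ and $\varepsilon$. Put $M=\lceil1/\delta\rceil$ and $\ell=\log n$. The letter $c$ denotes constants depending only on $\tau$, and $C$ denotes constants depending on $\tau$ and $\delta$. We take $n$ large in terms of $\tau$ and $\delta$.

Let $N_1$ count the first $\lceil(1-\delta)n\rceil=\alpha n$ observations and $N_2$ the other $\beta n$. The two subsample histograms are $s_{1h}=N_1(I)/(\alpha|I|)$ and $s_{2h}=N_2(I)/(\beta|I|)$ on $I\in h$. Write $\bar s_{ih}=\min(s_{ih},\tau)$.

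**The tests.** Let $d_0=0$ and $d_{i+1}=d_i+1+\lfloor d_i/\ell^3\rfloor$. For an integer $z\in[0,n]$, let $A(z)$ be the set of points $z\pm d_i$ in $[0,n]$. Then $\#A(z)\le C\ell^4$. For each integer $x\in[0,n]$ there is a point

$$x'\in A(z)\ \text{ between $x$ and $z$, with }\ |x-x'|\le|x-z|/\ell^3.\tag{2}$$

In particular, $x\in A(z)$ if $|x-z|<\ell^3$.

Let $\mathcal V$ consist of 0 and those numbers $\pm(1+1/\ell)^i$, $i\in\mathbb Z$, whose absolute values lie between $1/n$ and $\log(1+\tau/\delta)$. A *test* is a pair $(z,\phi)$, where $\phi$ is a $\mathcal V$-valued step function with at most $M+3$ jumps, all in $A(z)$. We call $z$ its *anchor*. The number $T$ of tests satisfies $n\le T\le n\ell^C$.

For each $r\in\{1,2,4,\dots\}$ with $r\le n$, put $t_r=\log(T/r)$. A function $g$ *passes* the test $(z,\phi)$ at level $r$ if

$$\int\phi\,dN_1-\alpha\int(e^\phi-1)g\ \le\ t_r+\|e^\phi-1\|.\tag{3}$$

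Among the $[0,\tau]$-valued step functions that jump only at integers, let $g_r$ minimize the number of jumps plus the number of failed tests. Define three sets:

- $G_r$ consists of $0$, $n$, the jumps of $g_r$ and the anchors of the tests that $g_r$ fails.
- $G_r^+$ consists of the integers in $[0,n]$ within distance $(M+1)\ell^2$ of $G_r$.
- $\mathcal A_r$ is the union of the sets $A(y)$, $y\in G_r^+$.

**The choice.** A *candidate* is a pair $(r,h)$ such that all breakpoints of $h$ lie in $\mathcal A_r$. Put

$$\Delta(r,h)=8k_h\log\ell+\#G_r,\qquad U_h=\|s_{1h}-\bar s_{1h}\|^2+\|s_{2h}-\bar s_{2h}\|^2.$$

Let $(\hat r,\hat h)$ be a candidate that minimizes

$$\|\bar s_{1h}\|^2-\frac2\beta\int\bar s_{1h}\,dN_2+\Lambda\,\big(U_h+\Delta(r,h)\big),\tag{4}$$

where $\Lambda$ is a sufficiently large constant depending on $\tau$ and $\delta$. The selected histogram $p_{n\hat h}$ uses the whole sample.

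## 3. Proof of Theorem 1

Fix $h$ with $k=k_h\le n$. Round its breakpoints down to integers and discard empty cells. Let $f$ take on each resulting cell the value that $p_h$ had on the original one. We refer to these cells and their endpoints as the cells and breakpoints of $f$. The heights of $f$ sum to at most $W_h$. With $B_h$ measured on the original scale,

$$b^2:=\|p-f\|^2\le2nB_h+2\tau^2k.$$

Take the level $r$ with $k/2<r\le k$, and drop the subscript from $t_r,g_r,G_r,G_r^+$ and $\mathcal A_r$. Then

$$t\le\log(n/k)+C\log\ell\le2\ell.$$

For an integer $z$ set

$$\Xi_z=\max_I\ \frac1{|I|}\Big(N_1(I)-\alpha\int_Ip\Big)^2,$$

where $I$ runs over the intervals with integer endpoints whose closures contain $z$. Let $Z$ consist of the breakpoints of $f$ and the integer parts of the midpoints of its cells. Put

$$\Omega=k+b^2+\sum_{z\in Z}\Xi_z.$$

**LEMMA 1.** *$E\,\#G\le C(k+b^2)$, and $E\,\Xi_z\le C(\log\ell)^2$ for every $z$.*

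**LEMMA 2.** *There is a candidate $(r,h')$, not depending on the second subsample, such that $k_{h'}\le2k$ and*

$$\|p_{h'}-p\|^2\le(\kappa W_h+c\delta k)\,t+C\Omega,\qquad\|s_{1h'}-p_{h'}\|^2\le C\Omega.$$

**LEMMA 3.** *Conditionally on the first subsample, every candidate $(r,h')$ satisfies*

$$E\|p_{n\hat h}-p\|^2\le(1+c\delta)\|p_{h'}-p\|^2+C\|s_{1h'}-p_{h'}\|^2+C\Delta(r,h').$$

Since $W_h\le\tau k$, the three lemmas give

$$E\|p_{n\hat h}-p\|^2\le(\kappa W_h+c\delta k)\log(n/k)+CnB_h+Ck(\log\ell)^2.$$

Choose $\delta$ with $c\delta\le\varepsilon$ and divide by $n$. This proves Theorem 1, subject to the lemmas.

**PROOF OF LEMMA 1.** We construct a nonrandom competitor $g^*$ for $g$. Begin with the partition of $f$, and let $g^*$ be the cellwise average of $p$. If some test has

$$\int(e^\phi-1)(p-g^*)>\|e^\phi-1\|,$$

add the jumps of $\phi$ to the partition and average again. The function $e^\phi-1$ is constant on the new cells, so $g^*$ moves by more than 1 in norm. By Pythagoras' theorem, $\|p-g^*\|^2$ falls by more than 1. The process therefore stops after at most $b^2$ steps, and the final $g^*$ has at most $k+(M+3)b^2$ jumps.

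This $g^*$ fails a test only if $\int\phi\,dN_1-\alpha\int(e^\phi-1)p>t$. Now

$$E\exp\int\phi\,dN_1=\Big(1+\frac1n\int(e^\phi-1)p\Big)^{\alpha n}\le\exp\Big(\alpha\int(e^\phi-1)p\Big).$$

Each test thus fails with probability at most $e^{-t}$, and the expected number of failures is at most $r\le k$. The first assertion follows from the minimality of $g$.

For the second, split $I$ at $z$. It suffices to treat intervals with one endpoint at $z$, lying on a given side of it. Let $S_j$ be the maximum of $|N_1(I)-\alpha\int_Ip|$ over those of length at most $2^j$, and let $\nu$ be the count in the longest one. Then

$$S_j\le|\nu-E\nu|+\nu^{1/2}K,$$

where $K$ is the normalized Kolmogorov–Smirnov statistic of these $\nu$ points.

We have $\Pr(K>y\mid\nu)\le2e^{-2y^2}$ (Massart, 1990) and $E\nu\le\tau2^j$. With Bernstein's inequality for $\nu$, this gives $\Pr(2^{-j/2}S_j>y)\le Ce^{-y/C}$. Only $O(\ell)$ values of $j$ are needed, so $E\max_j2^{-j}S_j^2\le C(\log\ell)^2$. ∎

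The next lemma states what a passed test implies. It will be used to prove Lemma 2.

**LEMMA 4.** *Let $z\notin G$, and let $I_1,\dots,I_j$, $j\le M+2$, be consecutive intervals with endpoints in $A(z)$. Suppose that $g=u$ on their union, that $f=f_i$ on $I_i$, and that $I_i$ has an endpoint $z_i\in Z$. Put*

$$D_i=|I_i|\,D(f_i+\delta,u+\delta),\qquad Q=1+\sum_i\Big(\Xi_{z_i}+\int_{I_i}(p-f)^2\Big).$$

*Then*

$$\sum_iD_i\le(1+4\delta)t+CQ\qquad\text{and}\qquad\int_{I_i}(f-g)^2\le\kappa(f_i+u+2\delta)D_i.$$

**PROOF.** The second inequality is (1). For the first, write $\bar D=\sum D_i$. The concave function

$$\psi_i(x)=(f_i+\delta)x-(u+\delta)(e^x-1)$$

vanishes at 0. Its maximum is $D(f_i+\delta,u+\delta)$, attained at $x_i=\log\frac{f_i+\delta}{u+\delta}$. Let $\phi$ be zero off the intervals, and on $I_i$ let it equal $x_i$ rounded toward zero to a point of $\mathcal V$.

If $|x_i|\ge2/n$, concavity shows that rounding loses at most a fraction $1/\ell$ of the maximum. Otherwise the maximum is at most $C/n^2$, and $\psi_i$ is still nonnegative at the rounded point. Also $f_ix-u(e^x-1)\ge\psi_i(x)$. Hence

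$$\int\big(\phi f-(e^\phi-1)g\big)\ge(1-1/\ell)\bar D-C.$$

Since $f_i+\delta$ and $u+\delta$ lie in $[\delta,\tau+\delta]$, we have $\|\phi\|^2+\|e^\phi-1\|^2\le C\bar D$. By the Cauchy–Schwarz inequality,

$$\Big|\int\phi\,dN_1-\alpha\int\phi f\Big|\le C(\bar DQ)^{1/2}.$$

The pair $(z,\phi)$ is a test, and $g$ passes it because $z\notin G$. So (3) yields

$$(1-3\delta/2)\bar D\le t+C+C(\bar DQ)^{1/2}\le t+\delta\bar D/2+CQ.$$

Finally, $(1-2\delta)^{-1}\le1+4\delta$. ∎

**PROOF OF LEMMA 2.** Call a cell of $f$ *found* if its closure meets $G^+$, and *missed* otherwise.

Let $I=[x_1,x_2)$ be found, and let $y_1$ and $y_2$ be the first and last points of $G^+$ in its closure. Use (2) to approximate $x_i$ by $x_i'\in A(y_i)$, and put $I'=[x_1',x_2')$. Then $I'\subset I$, $|I'|\ge(1-\ell^{-3})|I|$, and the closure of $I'$ contains $[y_1,y_2]$.

Let $h'$ consist of the intervals $I'$ and the nonempty gaps between them. Its breakpoints lie in $\mathcal A$, and it has at most $2k$ cells. The closure of each of its cells contains a point of $Z$, and each point of $Z$ serves at most two cells. Therefore

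$$\|s_{1h'}-p_{h'}\|^2\le2\alpha^{-2}\sum_{z\in Z}\Xi_z\le C\Omega.$$

Every point of $G$ is in the closure of some $I'$, so $g$ is constant on each gap. Let $f'$ equal $f$ on the intervals $I'$ and $g$ on the gaps. It is constant on the cells of $h'$, and hence

$$\|p_{h'}-p\|^2\le\|f'-p\|^2\le(1+\delta)\|f'-f\|^2+Cb^2.$$

It remains to prove that

$$\|f'-f\|^2=\sum_{I\text{ found}}\int_{I\setminus I'}(f-g)^2+\sum_{I\text{ missed}}\int_I(f-g)^2\le(\kappa W_h+c\delta k)t+C\Omega.\tag{5}$$

We apply Lemma 4 repeatedly. Each cell of $f$ takes part in a bounded number of applications, so the resulting quantities $Q$ sum to at most $C\Omega$.

*Found cells.* If $[x_1,x_1')$ is nonempty, then $x_1\notin G$ and $f-g$ is constant on $[x_1,y_1)$. By (2), some interval $[x_1,y')$ with $y'\in A(x_1)$ makes up at least half of $[x_1,y_1)$. Lemma 4 for this interval gives

$$\int_{x_1}^{x_1'}(f-g)^2\le C\ell^{-3}(t+Q)\le CQ.$$

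The right end is treated in the same way. Thus the first sum in (5) is at most $C\Omega$.

*Missed cells.* Call a cell of $f$ *long* if its length is at least $\ell^2$, and *short* otherwise. Removing the interiors of the long cells from $[0,n]$ leaves at most $k+1$ closed intervals, which we call *runs*. A run is either a single point or the closure of a union of short cells. The long cells adjacent to a run are its *flanks*. Every long cell is a flank of exactly two runs.

Charge to each run the integral of $(f-g)^2$ over its missed cells, and half the integral over its missed flanks. These charges add up to the second sum in (5). Consider a run $R$ with $j$ cells. There are three cases.

*Case 1: $j\le M$, and $R$ is at distance less than $\ell^2$ from $G$.* All integers in $R$ belong to $G^+$. Its cells and flanks are therefore found, and the charge is zero.

*Case 2: $j\le M$, and $R$ is at distance at least $\ell^2$ from $G$.* Since $0,n\in G$, the run has two flanks, with heights $f_-$ and $f_+$. The function $g$ has a single value $u$ on the open $\ell^2$-neighborhood of $R$ and on any missed flank.

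Apply Lemma 4, anchored at the left endpoint $z$ of $R$, to the cells of $R$ and one adjoining interval in each flank.

- In a found flank, take the interval of length $\lfloor\ell^2\rfloor$.
- In a missed flank, use (2) to take an interval that covers all but a fraction $(M+1)/\ell^3$ of it.

All endpoints belong to $A(z)$, because $(M+1)\ell^2<\ell^3$. The uncovered parts of missed flanks contribute at most $C\ell^{-3}(t+Q)\le CQ$.

If $Q>\ell$, then $t\le2Q$ and the whole charge is at most $CQ$. Suppose that $Q\le\ell$. The two adjoining intervals have length at least $\ell^2/2$, so Lemma 4 gives $(f_\pm-u)^2\le C/\ell\le\delta^2$.

In the resulting bound for the charge, the term $D_i$ of a flank has coefficient at most $\frac12\kappa(f_\pm+u+2\delta)$. That of a cell of $R$ with height $f_I$ has coefficient at most $\kappa(f_I+u+2\delta)$. Since $u\le\frac12(f_-+f_+)+\delta$, the charge is at most

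$$\kappa\Big(\frac{f_-+f_+}2+\sum_{I\subset R}f_I+3\delta\Big)(1+4\delta)\,t+CQ.\tag{6}$$

*Case 3: $j>M$.* Divide $R$ into at most $2j/M$ groups of at most $M$ consecutive cells. If a group contains a missed cell, its closure avoids $G$. Lemma 4 then bounds the integral of $(f-g)^2$ over the group by $ct+CQ$. The same bound holds for a missed flank, by (2) and Lemma 4 with one interval. Apart from the terms $CQ$, the charge is therefore at most $ctj/M\le c\delta jt$.

When (6) is summed over runs, each height of $f$ receives total weight at most one inside the parentheses. The heights sum to at most $W_h\le\tau k$, so (5) follows. ∎

**PROOF OF LEMMA 3.** We condition on the first subsample throughout. Since $\#\mathcal A_r\le\ell^8\,\#G_r$,

$$\sum_{(r,h)}e^{-\Delta(r,h)}\le\sum_re^{-\#G_r}\,\ell^{-8}(1+\ell^{-8})^{\#\mathcal A_r}\le1.\tag{7}$$

For a cell $I$ of $h$, put $Y_I=\int_I(\bar s_{2h}-p_h)^2$. Because $|\bar s_{2h}-p_h|\le\min(|s_{2h}-p_h|,\tau)$, Bernstein's inequality gives $\Pr(Y_I>y)\le2e^{-\beta y/(3\tau)}$.

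The variable $Y_I$ is the sum of a nonnegative increasing function and a nonnegative decreasing function of $N_2(I)$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative functions of distinct counts that are all increasing or all decreasing, the mean of the product is at most the product of the means. With the Cauchy–Schwarz inequality, this gives $E\exp(\sum_IY_I/C)\le e^{k_h}$.

Write $\nu(s)=\beta^{-1}\int s\,dN_2-\int sp$. The function $\bar s_{1h}-p$ is bounded by $\tau$, and $\nu(\bar s_{1h}-p)$ has variance at most $\tau\|\bar s_{1h}-p\|^2/\beta$. Use Bernstein's inequality, the preceding exponential bound and (7). They yield a variable $\xi\ge0$, with $\Pr(\xi>x)\le3e^{-x}$, such that for all candidates

$$2|\nu(\bar s_{1h}-p)|\le\delta\|\bar s_{1h}-p\|^2+C(\Delta+\xi),\qquad\|\bar s_{2h}-p_h\|^2\le C(\Delta+\xi).\tag{8}$$

Now $p_{nh}=\alpha s_{1h}+\beta s_{2h}$ and $\|p_h-p\|\le\|s_{1h}-p\|$. Convexity, Pythagoras' theorem and (8) give

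$$\|p_{nh}-p\|^2\le\|s_{1h}-p\|^2+\|s_{2h}-p_h\|^2\le(1+\delta)\|\bar s_{1h}-p\|^2+C(U_h+\Delta+\xi).\tag{9}$$

Up to a term common to all candidates, the criterion (4) equals

$$\|\bar s_{1h}-p\|^2-2\nu(\bar s_{1h}-p)+\Lambda(U_h+\Delta).$$

Take $\Lambda$ at least twice the constants in (8) and (9), and compare the values of the criterion at $(\hat r,\hat h)$ and $(r,h')$. This gives

$$\|p_{n\hat h}-p\|^2\le\frac{(1+\delta)^2}{1-\delta}\|\bar s_{1h'}-p\|^2+C\big(U_{h'}+\Delta(r,h')+\xi\big).$$

Since $p\le\tau$,

$$\|\bar s_{1h'}-p\|^2\le\|p_{h'}-p\|^2+\|s_{1h'}-p_{h'}\|^2,\qquad U_{h'}\le\|s_{1h'}-p_{h'}\|^2+\|s_{2h'}-p_{h'}\|^2.$$

The last term has mean at most $\tau k_{h'}/\beta\le C\Delta(r,h')$, and $E\xi\le3$. Taking expectations proves the lemma. ∎

## 4. Proofs of Theorem 2 and the Corollary

We return to the unit interval. Let $q$ be a step density with values in the open interval $(1/\tau,\tau)$, and let $S$ be a cell on which $q$ has a value $v\ge1$. Fix $\varepsilon\in(0,1)$, let $m=m_n$ be as in part (i), and put

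$$\lambda=\log(n/m),\qquad w=\frac{(1-\varepsilon)\lambda}{nvD(a,1)},\qquad\eta=(1-a)^2v^2w.$$

Divide $S$ into $m$ equal blocks. In the interior of each block, mark $N=\lfloor|S|/(mw)\rfloor-2$ disjoint intervals of length $w$, called slots. Then $mw\to0$ and $\log N=(1-o(1))\lambda$.

Choose one slot $F_j$ in each block, independently and uniformly. Let $p$ equal $\rho aq$ on these slots and $\rho q$ elsewhere, where $\rho=(1-(1-a)vmw)^{-1}\to1$. For large $n$, $p\in\mathcal P_\tau$. It is a step density with $2m$ more cells than $q$, and its heights sum to

$$W=(1+o(1))\,mv(1+a).$$

The next step is the usual strong converse argument of information theory. Fix $j$ and condition on the slots chosen in the other blocks. Let $p_0$ be the density constructed in the same way with no dip in block $j$, and let $\rho_0$ be its normalizing factor. The log likelihood ratio of $p$ to $p_0$ is

$$n\log(\rho/\rho_0)+nP_n(F_j)\log a.$$

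Under $p$ this equals $(1+o_P(1))\,nvwD(a,1)=(1-\varepsilon+o_P(1))\lambda$, uniformly over the choices of slots.

Let $\hat{\mathcal F}$ be the set of slots $F$ in block $j$ for which $\int_F(\hat p_n-\rho v)^2>\varepsilon^2\eta$. Change measure to $p_0$ on the event that the log likelihood ratio is at most $(1-\varepsilon/2)\lambda$, and average over $F_j$. This gives

$$\Pr\big(F_j\in\hat{\mathcal F},\ \#\hat{\mathcal F}\le e^{\varepsilon\lambda/4}\big)\le o(1)+e^{(1-\varepsilon/2)\lambda}e^{\varepsilon\lambda/4}/N\to0.$$

If $F_j\notin\hat{\mathcal F}$, the triangle inequality shows that the loss on $F_j$ is at least $(1-\varepsilon)^2\eta$. If $\#\hat{\mathcal F}>e^{\varepsilon\lambda/4}$, the loss on the other slots of the block is at least $(e^{\varepsilon\lambda/4}-1)\varepsilon^2\eta\ge\eta$.

By Markov's inequality, the fraction of blocks in which neither occurs tends to zero in probability. So, with probability tending to one,

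$$\|\hat p_n-p\|^2\ge(1-\varepsilon)^3m\eta=(1-\varepsilon)^4\,\kappa\,mv(1+a)\,\lambda/n.\tag{10}$$

This probability is an average over the choices of slots. For each $n$, some fixed choice gives it at least that value. Taking $q=1$ and $\varepsilon$ small proves (i).

For (ii), let $\mathcal U_j$ be the set of $p\in\mathcal P_\tau$ such that, for some $n\ge j$,

$$\Pr\big(\|\hat p_n-p\|^2>(\kappa-1/j)J_n\log n\big)>1-1/j.$$

For fixed $n$, the law of the sample depends continuously on $p$ in total variation. Also $J_n$, an infimum of continuous functions of $p$, is upper semicontinuous. By Fatou's lemma the displayed probability is lower semicontinuous in $p$, so $\mathcal U_j$ is open.

The step densities $q$ considered above are dense in $\mathcal P_\tau$. Apply (10) with $m=\lfloor\log n\rfloor$. Then $\lambda\sim\log n$, $J_n\le W/n$ and $\|p-q\|\to0$. Hence $\mathcal U_j$ is dense. The space $\mathcal P_\tau$ is complete, and Baire's theorem applied to $\bigcap_j\mathcal U_j$ proves (ii). ∎

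The lower bound in the Corollary follows from (i) with $m_n=\lfloor\log n\rfloor$.

For the upper bound, note that $k_h\le\tau W_h$ when $p\in\mathcal P_\tau$. Theorem 1 therefore gives

$$EL_{n\hat h}\le(\kappa+\varepsilon\tau+o(1))J_{nh}\log n,$$

uniformly over $p\in\mathcal P_\tau$ and $k_h\le n$. If $k_h>n$, then $J_{nh}\ge1/\tau$. The same inequality then holds because Theorem 1, applied to the one-cell partition, bounds $EL_{n\hat h}$ by a constant. Finally, use the rule with parameters $\tau=j$ and $\varepsilon=j^{-2}$, letting $j$ tend to infinity sufficiently slowly with $n$. ∎

## 5. Proof of Theorem 3

We choose the histogram closest to a more accurate pilot estimate, as in the double kernel method of Devroye (1989). This requires two facts. A partition chosen with knowledge of both $p$ and the data cannot improve on the rate $n^{-2/3}$, while a suitable pilot improves on it at every fixed density of bounded variation.

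**LEMMA 5.** *Under Condition 1, $\liminf_nn^{2/3}\inf_{h\in H}L_{nh}>0$ with probability one.*

**LEMMA 6.** *There is an estimate $\tilde p_n$ such that, for every density $p$ of bounded variation, $n^{2/3}\|\tilde p_n-p\|^2\to0$ with probability one.*

Let $\hat h$ minimize $\|p_{nh}-\tilde p_n\|$ over $H$ to within $1/n$. The choice can be made measurably. Indeed, moving the interior breakpoints slightly to the left leaves all counts unchanged, so rational breakpoints suffice. For every $h\in H$,

$$L_{n\hat h}^{1/2}\le L_{nh}^{1/2}+2\|\tilde p_n-p\|+1/n.$$

Theorem 3 therefore follows from the two lemmas.

**PROOF OF LEMMA 5.** At an interior point where $p'\ne0$ we have $p>0$. By Egorov's theorem there are $\theta>0$ and a set $F$ of positive measure on which $p\ge\theta$ and $\theta\le|p'|\le1/\theta$, and for which

$$p(y)=p(x)+p'(x)(y-x)+o(|y-x|)\qquad\text{uniformly in }x\in F.$$

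Put $s=n^{-1/3}$ and divide $[0,1)$ into blocks of length $3s$, discarding any remainder. The number of blocks that meet $F$ is at least a constant times $n^{1/3}$. Denote the thirds of such a block by $T_1,T_2,T_3$. Call the block *noisy* if

$$n(P_n-P)([x,y))\ge(ns)^{1/2}\qquad\text{for all }x\in T_1,\ y\in T_3.$$

Every histogram has loss at least a constant times $1/n$ on a noisy block. If it is constant on $T_1$ or on $T_3$, the linear approximation of $p$ shows that its loss there is at least $\theta^2s^3/24=\theta^2/(24n)$ for large $n$. Otherwise it has breakpoints $x\in T_1$ and $y\in T_3$. Then

$$\int_x^y(p_{nh}-p)=(P_n-P)([x,y)),$$

and the Cauchy–Schwarz inequality gives loss at least $1/(3n)$.

To count noisy blocks, replace $nP_n$ by a Poisson process with mean measure $nP$. Each third then has mean count between $\theta ns/2$ and $ns\sup p$.

By Kolmogorov's inequality there is a constant $K$ such that, with probability at least $1/2$, the centered counts of all subintervals of $T_1$ and $T_3$ are at most $K(ns)^{1/2}$ in absolute value. Independently, the centered count of $T_2$ exceeds $(2K+1)(ns)^{1/2}$ with probability bounded away from zero, by the central limit theorem. The blocks are thus noisy independently, with probabilities bounded away from zero.

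For some $\theta'>0$, the probability of fewer than $\theta'n^{1/3}$ noisy blocks is therefore at most $\exp(-\theta'n^{1/3})$. Conditioning the Poisson total to equal $n$ multiplies this bound by at most $3n^{1/2}$. The Borel–Cantelli lemma completes the proof. ∎

**PROOF OF LEMMA 6.** We use penalized least squares as in Barron, Birgé and Massart (1999), together with the splitting method of Birman and Solomjak (1967).

Consider pairs $(N,T)$ in which $N$ is an integer with $(\log n)^2\le N\le n$, and $T$ is a partition into at most $N$ dyadic intervals, each of length at least $N/n$. For given $N$ there are at most $4^N$ such partitions.

Let $S_T$ be the space of functions that are linear on each cell of $T$. Let $p_T$ be the orthogonal projection of $p$ on $S_T$. Define $\tilde p_T\in S_T$ by $\int\phi\tilde p_T=P_n\phi$ for all $\phi\in S_T$, and put $\sigma=\operatorname{ess\,sup}p$.

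A linear function $\phi$ on an interval $I$ satisfies $\sup\phi^2\le4|I|^{-1}\int_I\phi^2$. Hence $|p_T|\le2\sigma$. Also, each unit vector of $S_T$ is bounded by $2(n/N)^{1/2}$ and has variance at most $\sigma$ under $P$. The unit sphere of $S_T$ has a $\frac12$-net of at most $5^{2N}$ points.

Apply Bernstein's inequality, with error probability $2e^{-6N}$, to each point of this net and to $p_T-p$. These probabilities are summable over the nets and over $T$, $N$ and $n$. There is thus an absolute constant $C_0$ such that, with probability one, for all large $n$ and all pairs,

$$\|\tilde p_T-p_T\|^2\le\frac{C_0(1+\sigma)N}n,\qquad2|(P_n-P)(p_T-p)|\le\frac12\|p_T-p\|^2+\frac{C_0(1+\sigma)N}n.\tag{11}$$

Let $\hat\sigma$ be the greatest height of the histogram with $\lfloor n^{1/2}\rfloor$ equal cells. Then $\hat\sigma\to\sigma$ with probability one. Define $\tilde p_n=\tilde p_T$ for a pair minimizing

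$$-\|\tilde p_T\|^2+3C_0(2+\hat\sigma)N/n.$$

Up to a term common to all pairs, $-\|\tilde p_T\|^2$ equals

$$\|p_T-p\|^2-2(P_n-P)(p_T-p)-\|\tilde p_T-p_T\|^2.$$

Consequently (11) gives, with probability one,

$$\|\tilde p_n-p\|^2=O\Big(\min_{(N,T)}\big(\|p_T-p\|^2+N/n\big)\Big).\tag{12}$$

For a dyadic interval $I$, let $e(I)$ be the least integrated squared error of a linear approximation to $p$ on $I$. Let $V(I)$ be the variation of $p$ on the interior of $I$, and let $V$ be its total variation. Then $e(I)\le V(I)^2|I|$.

We claim that the number $\nu_n$ of dyadic intervals with $e(I)>1/n$ is $o(n^{1/3})$. Among intervals of length $2^{-j}$ there are at most

$$\min\big(2^j,\ V(n2^{-j})^{1/2}\big)$$

of them. For fixed $K>1$, the levels with $2^j\notin[n^{1/3}/K,\ Kn^{1/3}]$ therefore contribute at most $(2/K+4VK^{-1/2})n^{1/3}$.

On each of the boundedly many remaining levels, the intervals counted have $e(I)>K^{-3}|I|^3$. But $e(I)/|I|^3\to0$ as $I$ shrinks to a point where $p$ is differentiable, and almost every point is of this kind. The total length of these intervals thus tends to zero, so their number is $o(n^{1/3})$. Letting $K\to\infty$ proves the claim.

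Take $N=\nu_n+\lceil(\log n)^2\rceil$. Starting from $[0,1)$, bisect a cell whenever $e(I)>1/n$ and $|I|\ge2N/n$. This produces an admissible pair $(N,T)$ with

$$\|p_T-p\|^2\le\frac Nn+\frac{2N}n\sum_{I\in T}V(I)^2\le\frac{(1+2V^2)N}n.$$

Since $N=o(n^{1/3})$, the lemma follows from (12). ∎
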